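# The Minimax Regret of Exploiting a General-Sum Opponent in Turn-Based Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

A leader repeatedly commits to one of $M$ policies in an unknown turn-based Markov game with $S$ states, $A$ actions and horizon $H$. A follower answers with a deterministic best response. Ramponi and Restelli [2022] bounded the regret after $K$ episodes by $\tilde O(MSH/d+SH^{3/2}\sqrt{AK})$, where the smallest positive visitation probability $d$ can be arbitrarily close to zero.

We determine the minimax regret up to logarithmic factors, for every $K$ and under mild conditions on $S$, $H$ and $M$. It is
$$H\min\big\{K,\ \sqrt{MK},\ \sqrt{SAK}+M\sqrt{SH}\big\}.$$
If the follower breaks ties by a standard fixed rule, the term $M\sqrt{SH}$ is replaced by $M+S\sqrt{AHM}$, and this is again tight. The upper bounds come from simulating a guessed follower on stored transitions and correcting the result with a few real episodes. The second lower bound uses a game in which the follower's own planning unpacks $\Theta(H)$ hidden bits from each of $\Theta(S^2A)$ transition probabilities.

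## 1 INTRODUCTION

In a general-sum Markov game the opponent has its own objective, and a learner can earn much more than its minimax value by taking that objective into account. Ramponi and Restelli [2022] formalized this as regret against the Stackelberg value. The learner, or *leader*, announces one of $M$ policies, and the opponent, or *follower*, plays a deterministic best response. Their algorithm TMG-OPVI has expected regret
$$O\Big(MSH\overline K+SH\sqrt{AHK\log(SAK^2H)}\Big),\qquad \overline K=\tilde O(1/d). \tag{1}$$
Here $d$ is the smallest positive probability of visiting a follower state at a given step.

In (1) the number of policies does not multiply $\sqrt K$. However, the first term is not bounded by any function of the size of the problem, and the second exceeds the known lower bound by a factor $\sqrt{SH}$. The analysis also never uses the fact that the follower optimizes. This leaves a question:

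*What is the price of not knowing the follower, and does the follower's rationality lower it?*

We answer both parts.

1. For the followers of Ramponi and Restelli we prove regret $\tilde O(H\sqrt{SAK}+HM\sqrt{SH})$. The bound does not depend on $d$. A response has up to $SH$ unknown entries, yet each policy costs only $\sqrt{SH}$ episodes' worth of reward.
2. For followers who break ties by a fixed rule, including the strong and weak Stackelberg conventions, we prove regret $\tilde O(H\sqrt{SAK}+HM+HS\sqrt{AHM})$.
3. We prove matching lower bounds. With the trivial bound $HK$ and the bandit bound $H\sqrt{MK}$, these rates give the minimax regret for every $K$.

**Paper outline** Section 2 reviews earlier work. Sections 3 and 4 set up the problem. Section 5 gives the lower bounds, and Section 6 the algorithm and its guarantees. Complete proofs are in Appendices A–C.

**Remark 1.1.** *The notation $\tilde O$ hides powers of $\log(MSAHK)$. When $M$ is exponential in $SH$, these factors are polynomial in $S$ and $H$. The theorems therefore display all logarithms.*

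## 2 RELATED WORKS

**Offline setting** Bai et al. [2021] learn Stackelberg equilibria while controlling both players. They show that noisy rewards do not in general determine the exact Stackelberg value. In our problem the leader sees actual best responses but cannot choose them.

**Online setting** The closest work is Ramponi and Restelli [2022], which follows a study of configurable MDPs by Ramponi et al. [2021]. Besides (1), they state the lower bounds $\Omega(H\sqrt{SAK})$ and $\Omega(A^{HS})$. Nguyen-Tang and Arora [2024] prove a lower bound $\Omega(\min\{K,M\})$ for unrestricted response maps. They obtain $\sqrt K$ regret when the response at a state depends only on the leader's behavior at that state. Arora [2026] treats responses that are Lipschitz in the leader's policy. A far-sighted exact best response need not be local or smooth in these senses. Other results concern myopic or quantal followers [Zhong et al., 2023, Chen et al., 2023, Zhang, 2026]. We know of no earlier improvement of (1) in its own setting.

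**Techniques** We use the following known ideas.

- Phased elimination is standard for bandits [Auer and Ortner, 2010]. Chen and Ghahramani [2016] study best-arm identification when arms are finite populations.
- Mandel et al. [2016] and Wang et al. [2020] build trajectories from stored transitions. Our coverage criterion is a truncated version of those in Li et al. [2024] and Amortila et al. [2024].
- Our estimator is a two-level control variate, as in Giles [2008].
- The halving predictor is analyzed in Littlestone [1988]. Balcan et al. [2025] use a Littlestone-type dimension in contextual Stackelberg games.
- Layer-by-layer sign counting and bit extraction come from the VC theory of neural networks [Bartlett et al., 1998]. Balaji et al. [2019] showed that value iteration can simulate programs built from $\max$, $+$ and $-$.

## 3 PRELIMINARIES

### 3.1 TURN-BASED MARKOV GAMES

The $S$ states are split into the leader's states $\mathcal S_1$ and the follower's states $\mathcal S_2$. The actions are $\mathcal A=\{0,\dots,A-1\}$, with $A\ge2$. An episode starts at $s_1\sim\mu$. At each step $h\in[H]$ the owner of $s_h$ chooses $a_h$. Two rewards in $[0,1]$ and the next state are then drawn from a law that depends only on the pair $z_h=(s_h,a_h)$. The mean rewards are $\mathcal R_1,\mathcal R_2$, and the transition kernel is $\mathcal P$. Policies are Markov and may depend on $h$.

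**Value functions** For a pair of policies, $Q_{p,h}(s,a)$ is the expected reward of player $p$ from step $h$ onward, given $z_h=(s,a)$. Player 1 is the leader. The letters $c$ and $C$ denote positive absolute constants.

## 4 PROBLEM STATEMENT

The leader has a class $\Pi=\{\pi^1,\dots,\pi^M\}$ of possibly randomized policies. We adopt the response model of Ramponi and Restelli [2022].

**Assumption 4.1.** *Whenever the leader plays $\pi^i$, the follower plays one fixed deterministic best response $\nu^i$.*

The leader knows $K$, $\Pi$ and the owner of each state. It does not know $\mu,\mathcal P,\mathcal R_1,\mathcal R_2$ or the $\nu^i$. It observes $s_1,\dots,s_{H+1}$, all actions and all rewards. Our algorithm never uses the follower's rewards.

Write $\mathbb E_i$ for expectation under $(\pi^i,\nu^i)$, and $V^i$ for the leader's expected return. If policy $i_k$ is played in episode $k$, then
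$$\mathrm{Regret}(K)=\sum_{k=1}^K\Big(\max_iV^i-V^{i_k}\Big).$$

Assumption 4.1 lets ties be broken differently for every leader policy. The usual conventions are more restrictive.

**Definition 4.2.** *A follower is* regular *if it responds by the following backward induction. At $(h,s)$ it keeps the actions maximizing $Q_{2,h}(s,\cdot)$. Among these it keeps those maximizing $\sigma Q_{1,h}(s,\cdot)$, and it plays the first remaining action in an order $\prec_{h,s}$. The sign $\sigma\in\{-1,0,1\}$ and the orders do not depend on the leader's policy. They are unknown to the leader.*

The signs $\sigma=1$ and $\sigma=-1$ give strong and weak Stackelberg tie-breaking.

Let $\mathfrak R_{\rm all}$ be the minimax expected regret. It is the supremum over state partitions and classes of at most $M$ policies, of the infimum over algorithms, of the supremum over games and followers satisfying Assumption 4.1. Define $\mathfrak R_{\rm reg}$ in the same way for regular followers. The rates we will establish are
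$$\Psi_{\rm all}=H\min\big\{K,\ \sqrt{MK},\ \sqrt{SAK}+M\sqrt{SH}\big\},$$
$$\Psi_{\rm reg}=H\min\big\{K,\ \sqrt{MK},\ \sqrt{SAK}+M+S\sqrt{AHM}\big\}.$$

**The bandit baseline** Regret never exceeds $HK$. Treating policies as arms, MOSS [Audibert and Bubeck, 2009] has expected regret $O(H\sqrt{MK})$. Only the third entry of each minimum needs a new algorithm.

## 5 HARDNESS OF LEARNING THE FOLLOWER'S RESPONSE

Assume $S\ge16$ and $H\ge8\log_2S$. Let $q$ and $T$ be the largest powers of two with $q\le S/8$ and $T\le H/4$.

All our games have two absorbing states $s_+$ and $s_-$. Rewards are deterministic, and zero unless stated. Unassigned transition probability goes to $s_-$. Unlisted actions copy action 0. We add unreachable states to bring the total to $S$.

The main component has parameters $\eta\in(0,1/2]$ and $\lambda_{j,a,l}\in(0,1)$, for $j,l\in[q]$ and $1\le a<A$.

| State | Owner | Action | Effect |
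|---|---|---|---|
| $\mathsf f_j$ | follower | 0 | to $\mathsf g_j$ and to $\mathsf c$, with probability $\eta$ each |
| | | 1 | to $\mathsf f_j$ with probability $\eta$, otherwise to $s_+$ |
| $\mathsf g_j$ | leader | 0 | to $\mathsf f_j$, $\mathsf g_j$ and $\mathsf c$, with probability $\eta/2$ each |
| | | $a\ge1$ | to each $\mathsf o_l$ with probability $\lambda_{j,a,l}/q$ |
| $\mathsf c$ | leader | 0 | to $\mathsf c$ with probability $\eta/4$ |
| | | 1 | follower reward $\eta/(4q)$, then to $s_-$ |
| $\mathsf o_l$ | leader | 0 | to $s_-$ |
| | | 1 | follower reward $1$, then to $s_-$ |

A leader policy has *address* $(a,l)$ if it plays action 0 at these states, with three exceptions. It plays 1 at $\mathsf c$ at step $2T+1$, plays $a$ at every $\mathsf g_j$ at step $2T+2$, and plays 1 at $\mathsf o_l$ at step $2T+3$.

**Proposition 5.1.** *Fix any bits $\xi(j,a,l,h)$, for $j,l\in[q]$, $1\le a<A$ and $T<h\le2T$. There are parameters $\lambda$ such that, against every policy with address $(a,l)$, the follower at $\mathsf f_j$ at step $h$ strictly prefers action $\xi(j,a,l,h)$ to action $1-\xi(j,a,l,h)$.*

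**Intuition** The address loads the number $\lambda_{j,a,l}$ into the follower's value at $\mathsf g_j$. Each step of backward induction applies the map $y\mapsto2|y|-1$ to a rescaled copy of this number. The sign of $y$ determines the follower's move. A time-homogeneous game can thus hide $\Theta(S^2AH)$ independent bits in the responses. When $\eta$ is small, an episode almost always reveals at most one of them.

**Theorem 5.2 (Lower bounds).** *Let $S\ge16$, $A\ge2$, $H\ge8\log_2S$, $2\le M\le A^{SH/2}$ and $K\ge1$. Then*
$$\mathfrak R_{\rm all}\ge c\,\Psi_{\rm all},\qquad \mathfrak R_{\rm reg}\ge c\,\Psi_{\rm reg}.$$
*Both bounds hold with deterministic leader policies and with both reward functions known.*

*Moreover, for a suitable state partition, let $\Pi$ consist of all deterministic Markov policies. Then every algorithm has expected regret at least $cH\min\{K,A^{(S-6)(H-2)}\}$ on some game with a regular follower.*

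### 5.1 PROOF SKETCH OF THEOREM 5.2

Consider $m$ arms, each holding $n$ hidden bits. A pull reveals one random bit of the arm and pays its value. Detecting an advantage of order $1/\sqrt n$ takes order $n$ pulls, so the regret is $\Omega(m\sqrt n)$ once $K\ge mn$.

With free tie-breaking we embed this problem with $m=M$ and $n\asymp SH$. With a regular follower, Proposition 5.1 embeds it with $mn\asymp S^2AH$. Two further games give the terms $\sqrt{SAK}$ and $M$. Appendix A contains the proofs.

### 5.2 DISCUSSION ON THEOREM 5.2

Earlier lower bounds on the additive cost were at most of order $M$. Theorem 5.2 gives $HM\sqrt{SH}$ under Assumption 4.1, for $K\ge MSH$.

The last claim of the theorem also gives a bound $A^{(1-o(1))SH}$, as $S,H\to\infty$, without policy-dependent tie-breaking. Ramponi and Restelli state $\Omega(A^{HS})$, although the appendix of the version we consulted derives $\Omega(A^S)$.

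## 6 REPLAY WITH CORRECTION

The algorithm uses a *predictor*. Before certain plays of $\pi^i$, the predictor guesses a deterministic follower policy $\hat\nu$. It makes a *mistake* if the episode contains a follower move that differs from $\hat\nu$. We use two predictors.

- The **table predictor** repeats the move it has seen at $(i,h,s)$, and guesses 0 where it has seen none.
- The **halving predictor** keeps all tuples $(\nu^1,\dots,\nu^M)$ that arise from a regular follower in some game and agree with the moves it has seen. At each $(h,s)$ it guesses by plurality vote.

Set
$$L=\lceil\ln(10MSAHK^3)\rceil,\qquad \epsilon_r=2^{-r},\qquad \theta_r=\frac{\epsilon_r}{400L},\qquad n_r=\frac{L}{\epsilon_r^2}.$$
Let $v_z(\tau)$ count the visits of a trajectory $\tau$ to the state-action pair $z$. For weights $w_z\ge1$, define
$$\mathrm{cost}_w(\tau)=\sum_z\frac{v_z(\tau)}{w_z},\qquad X_w(\tau)=\min\{1,\mathrm{cost}_w(\tau)\}.$$

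**Shadows** Fix weights $w$, a budget $\beta$ and a distribution $\Lambda$ over follower policies. A *shadow* of $\pi^i$ draws $\nu\sim\Lambda$ and runs $(\pi^i,\nu)$ from $s_1\sim\mu$. After choosing $z_h$, it stops without executing $z_h$ if $\sum_{h'\le h}1/w_{z_{h'}}>\beta$. Its return $\tilde G$ is the leader's reward collected before it stops or the episode ends.

The algorithm generates shadows from *tapes*. The tape of $z$ is a list of stored outcomes (reward, next state) at $z$. There are two kinds of shadow.

- A *free* shadow starts at a stored initial state. Whenever it executes $z$, it takes the next unread entry of the tape of $z$.
- A *paired* shadow copies a fresh real episode of $\pi^i$ until the real follower first contradicts $\nu$. There it takes the action of $\nu$ and continues on the tapes. The budget applies throughout.

**Algorithm 1 (Replay with Correction).** Initially all policies are active. Run the following phases $\ell=1,2,\dots$, and halt after $K$ real episodes. Write $\epsilon=\epsilon_\ell$.

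1. **Cover.** Reset $w\equiv1$. For each level $r=1,\dots,\ell$ and each active $i$, play $\pi^i$ repeatedly. After the $j$-th play, record $X_j=X_w(\tau_j)$. Then update, for all $z$,
$$w_z\leftarrow w_z+\theta_r\min\{v_z(\tau_j),w_z\}.$$
End this run at the first $j$ with $L+X_1+\dots+X_j\le j\epsilon_r$.
2. **Calibrate.** For each active $i$, play $\pi^i$ repeatedly with guesses $\hat\nu_1,\hat\nu_2,\dots$, updating the predictor after each play. Let $\mathrm{err}_t$ count the mistakes in the first $t$ plays. Stop at the first $t=t_i$ with $t^2\epsilon^2\ge L(\mathrm{err}_t+L)$. Set
$$\rho_i=\frac{\mathrm{err}_{t_i}+L}{t_i},\qquad \beta_i=\frac{\epsilon}{4\rho_i},\qquad \Lambda_i=\mathrm{Unif}(\hat\nu_1,\dots,\hat\nu_{t_i}).$$
3. **Collect.** Empty the tapes. For each episode of Step 1, play its policy $2^{\ell-r}$ more times, where $r$ is its level. Append all outcomes to the tapes. Then play any active policy $n_\ell$ times and store only the initial states.
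4. **Estimate.** For each active $i$, rewind the tapes. Using $(w,\beta_i,\Lambda_i)$, generate $n_\ell$ free shadows, one per stored initial state, and then $t_i$ paired shadows. With $G$ the return of the real episode in a pair, set
$$\hat V^i=\frac1{n_\ell}\sum_{\rm free}\tilde G+\frac1{t_i}\sum_{\rm paired}(G-\tilde G).$$
If a tape runs out, set $\hat V^i=0$.
5. **Eliminate.** Deactivate every $i$ with $\hat V^i<\max_{j\text{ active}}\hat V^j-14H\epsilon$.

The predictor sees only the episodes of Step 2, and it is never reset.

### 6.1 REGRET GUARANTEES

**Theorem 6.1 (Upper bounds).** *Suppose Assumption 4.1 holds and the predictor makes at most $D$ mistakes in expectation, however long it runs. Then Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Regret}(K)]\le CH\Big(\sqrt{SAKL\ln(2H)}+ML^3+L\sqrt{MD}\Big). \tag{2}$$

*(a) For the table predictor one may take $D=M\min\{SH,\ 1+\ln(eSH)/d\}$.*

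*(b) For the halving predictor and a regular follower one may take $D=CS^2AHL$.*

Choosing between MOSS and Algorithm 1 according to their bounds, and applying Theorem 5.2, gives the minimax rates.

**Corollary 6.2.** *Under the conditions of Theorem 5.2,*
$$c\,\Psi_{\rm all}\le\mathfrak R_{\rm all}\le CL^3\Psi_{\rm all},\qquad c\,\Psi_{\rm reg}\le\mathfrak R_{\rm reg}\le CL^3\Psi_{\rm reg}.$$

### 6.2 PROOF SKETCH OF THEOREM 6.1

Ignore logarithms. After $t$ plays with $u$ mistakes, a guess from $\Lambda_i$ is contradicted with probability about $\rho=(1+u)/t$. Trusting the guess would leave a bias $H\rho$. The paired term removes this bias. It is nonzero with probability $O(\rho)$, so its error is
$$H\sqrt{\rho/t}=H\sqrt{1+u}\,/\,t.$$
Accuracy $H\epsilon$ therefore takes $\sqrt{1+u}/\epsilon$ plays, which cost regret $H\sqrt{1+u}$.

A wrong guess may send a shadow to pairs that real play rarely reaches, where the tapes are short. The budget $\beta\asymp\epsilon/\rho$ handles this. Wrong guesses then consume no more tape than the design allows, and correct shadows are cut short with probability only $O(\rho)$. Appendix B contains the proof.

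### 6.3 DISCUSSION ON THEOREM 6.1

If $M>K$, both (1) and (2) are trivial. Otherwise $L=O(\log(SAHK))$, and the $\sqrt K$ term of (2) improves that of (1) by a factor of order $\sqrt{SH/\ln(2H)}$. The additive term falls from $\tilde O(HM\cdot S/d)$ to $\tilde O(HM\sqrt{\min\{SH,1/d\}})$.

As in (1), the additive terms can be made independent of $K$. If $K\le(MSAH)^8$, then $L=O(\log(MSAH))$. For larger $K$ they are absorbed by the first term.

Rationality with fixed tie-breaking does lower the price. For $M\ge S^2AH$ and $K=MSH$, we have $\Psi_{\rm all}=HM\sqrt{SH}$ but $\Psi_{\rm reg}\le3HM$.

With the table predictor the algorithm runs in time polynomial in $M,S,A,H,K$. We make no efficiency claim for the halving predictor.

## 7 CONCLUSIONS

**Contributions** We determined, up to logarithms, the minimax Stackelberg regret against a deterministic best-responding follower, jointly in $S,A,H,M$ and $K$. Rarely visited states do not make the problem harder. The tie-breaking rule can change the rate by a factor $\sqrt{SH}$.

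**Future directions** The exact logarithmic factors remain open, and they matter for exponentially large classes. It is also open whether $\Psi_{\rm reg}$ can be attained in polynomial time. Our hard games give the follower very small action gaps, so a margin condition might allow lower regret.

## A LOWER BOUND

### A.1 Proof of Proposition 5.1

Fix $j$ and an address $(a,l)$, and write $\lambda=\lambda_{j,a,l}$. Let $F_h,G_h,C_h$ be the follower's optimal values at $\mathsf f_j,\mathsf g_j,\mathsf c$ at step $h$. Both absorbing states have follower value zero.

All three values vanish for $h\ge2T+3$. At step $2T+2$ they are $(0,\lambda/q,0)$. Hence
$$F_{2T+1}=\frac{\eta\lambda}{q},\qquad G_{2T+1}=\frac{\eta\lambda}{2q},\qquad C_{2T+1}=\frac{\eta}{4q}.$$
For $h\le2T$,
$$F_h=\eta\max\{F_{h+1},\,G_{h+1}+C_{h+1}\},\quad G_h=\tfrac\eta2(F_{h+1}+G_{h+1}+C_{h+1}),\quad C_h=\tfrac\eta4C_{h+1}.$$
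Put $y_h=(F_h-G_h-C_h)/C_h$ for $h\le 2T+1$. Since $\max\{u,v\}-(u+v)/2=|u-v|/2$, we get
$$y_{2T+1}=2\lambda-1,\qquad y_h=2|y_{h+1}|-1.$$
At $\mathsf f_j$ at step $h\le2T$, the advantage of action 1 over action 0 is $\eta C_{h+1}y_{h+1}$, and $C_{h+1}>0$.

Define $y'_{T+1}=0$ and, for $T<h\le2T$,
$$y'_{h+1}=\big(2\xi(j,a,l,h)-1\big)\frac{1+y'_h}{2}.$$
By induction, $y'_{h+1}\in(-1,1)\setminus\{0\}$. It has the required sign and satisfies $2|y'_{h+1}|-1=y'_h$. The choice $\lambda=(1+y'_{2T+1})/2$ therefore gives $y_h=y'_h$ for $T<h\le 2T+1$. ∎

### A.2 The table problem

There are $m\ge2$ arms and $n\ge1$ positions. The positions have known probabilities $p_j\le1/n$, with $p=\sum_jp_j\ge1/2$. A table $x\in\{0,1\}^{m\times n}$ is hidden.

With probability $p_j$, a pull of arm $i$ reveals $(j,x_{ij})$ and gains $x_{ij}$. With probability $1-p$ it reveals nothing and gains zero. The mean of arm $i$ is $\bar x_i=\sum_jp_jx_{ij}$. Regret is measured against $\max_i\bar x_i$, so it is nondecreasing in time.

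**Lemma A.1.** *Fix any algorithm making $K$ pulls.*

1. *Some table with one all-ones row and all other rows zero forces expected regret at least $\min\{K,m\}/12$.*
2. *Some table forces expected regret at least $c\min\{K,\sqrt{mK},m\sqrt n\}$.*

*Proof.* (1) Let $K'=\min\{K,\lfloor m/2\rfloor\}$. On the zero table, some arm $i$ is not pulled in the first $K'$ rounds with probability at least $1/2$. This probability is unchanged when row $i$ is set to all ones. The regret is then at least $pK'/2\ge\min\{K,m\}/12$.

(2) If $\min\{K/m,2^{-19}n\}<4$, part (1) suffices. Otherwise let $u$ be the largest multiple of 4 not exceeding this minimum. Put $K'=3mu/4\le K$ and $\Delta=1/(32\sqrt u)$.

Let $B_0$ and $B_1$ be the laws of a row of independent bits with means $1/2$ and $1/2+\Delta$. Under either law the row mean has variance at most $1/(4n)$. Let $B_b'$ be $B_b$ conditioned on the row mean lying within $\Delta/8$ of its expectation. By Chebyshev's inequality,
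$$\mathrm{TV}(B_b,B'_b)\le\frac{16}{n\Delta^2}\le\frac1{32}.$$
The mean of any $B_1'$ row exceeds that of any $B_0'$ row by at least $p\Delta-\Delta/4\ge\Delta/4$.

Under $\mathbb P_0$, draw all rows independently from $B_0'$. Under $\mathbb P_i$, draw row $i$ from $B_1'$ instead. Let $E_i$ be the event that arm $i$ is pulled fewer than $u$ times in the first $K'$ rounds. At most $3m/4$ arms can be pulled $u$ times, so $\mathbb P_0(E_i)\ge1/4$ for some $i$.

Generate the observation sequence of every arm in advance. The event $E_i$ is determined by the algorithm's randomness, the sequences of the other arms, and the first $u$ observations of arm $i$. Under $B_0$ or $B_1$, given the positions, these $u$ observations reveal at most $u$ independent bits. Each bit contributes divergence at most $4\Delta^2$. By Pinsker's inequality, the two laws of these observations are within $\sqrt{2u}\,\Delta\le1/16$ in total variation. Therefore
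$$\mathbb P_i(E_i)\ge\frac14-\frac1{16}-\frac2{32}=\frac18.$$
On $E_i$ the other arms receive at least $K'-u\ge mu/4$ pulls. The expected regret under $\mathbb P_i$ is thus at least $\frac18\cdot\frac{mu}4\cdot\frac\Delta4=2^{-12}m\sqrt u$. ∎

**Reduction** Say that a family of games indexed by tables *realizes* the table problem if two conditions hold.

- Policies are mapped onto arms.
- An episode can be coupled with a pull so that, except with probability $2\eta$, the leader's observations are a fixed function of the policy and the pull's outcome, and its return is $\Gamma$ times the gain. Here $\Gamma\in[H/2,H]$ is fixed.

Each policy value is then within $2\eta H$ of $\Gamma\bar x_i$. An algorithm for the games induces an algorithm for the tables, and their choices agree except with probability $2\eta K$. So the regret in the game is at least $\Gamma$ times the table regret, minus $6\eta HK^2$. We take $\eta$ to be a small enough constant times $K^{-2}$. The bounds of Lemma A.1 then transfer with a factor $cH$.

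### A.3 Proof of Theorem 5.2

In Games I–III the leader owns $s_+$, where action 1 pays it 1. Every policy plays this action exactly at the steps after $2T$, so $\Gamma=H-2T$. Regular followers use $\sigma=0$ and prefer lower action indices. Note that $q>S/16$ and $T>H/8\ge\log_2q+3$.

**Gates.** A *block* is a set of $q'$ states $\mathsf f_j$ together with a window of steps $h_0+1,\dots,h_0+T'$ inside $\{T+1,\dots,2T\}$. Its $n=q'T'$ pairs $(j,h)$ serve as positions.

A *gate* for these states is a leader state with two actions. Action 0 stays at the gate. Action 1 moves to each of the $q'$ states with probability $1/n$, and otherwise stays. To *use* the block, a policy reaches the gate by step $T$ and plays action 1 there exactly at steps $h_0,\dots,h_0+T'-1$. Each position is entered from the gate with probability at most $1/n$. The total probability is $1-(1-1/T')^{T'}\ge1/2$.

**Game I (unknown dynamics).** This is the usual tree construction for MDPs. The leader starts at the root of a complete binary tree with $q$ leaves. Each of $m=\min\{M,qA\}$ policies selects its own leaf-action pair. Pair $i$ leads to $s_+$ with probability $\bar x_i$. This realizes the table problem with $n=K$ and $p_j=1/n$. The follower never moves, so for both classes of followers the regret is at least
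$$cH\min\{K,\sqrt{MK},\sqrt{SAK}\}. \tag{3}$$

**Game II (free tie-breaking).** The game starts at a gate, and all policies use the block with $q'=q$ and $T'=T$. At $\mathsf f_j$, action 1 leads to $s_+$ and action 0 to $s_-$. At least $S-q-3\ge S/2$ unreachable leader states remain. We obtain $M\le A^{SH/2}$ distinct policies by varying the actions there.

The follower's rewards are zero, so every response is a best response. Let $\nu^i$ play the bit $x_{i,(j,h)}$ at $\mathsf f_j$ at step $h$. This realizes the table problem with $m=M$ and $n=qT\ge SH/128$. The regret is at least
$$cH\min\{K,\sqrt{MK},M\sqrt{SH}\}. \tag{4}$$

**Game III (bit extraction).** Put $m_0=(A-1)q$ and $D_0=m_0qT\ge2^{-12}S^2AH$. Suppose $m_0\le M\le D_0$. Choose a power of two $n\le qT$ such that $m=D_0/n$ lies in $(M/2,M]$. Write $n=q'T'$ with $q'\mid q$ and $T'\mid T$.

Split $[q]$ into groups of size $q'$, and $\{T+1,\dots,2T\}$ into windows of length $T'$. This gives $qT/n$ blocks. Take the component of Section 5, and start the game at the root of a complete binary tree of leader states. The leaves of the tree are the gates of the $q/q'$ groups. At most $5q+2\le S$ states are used.

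The class has one policy for each address and block. That policy has the address and uses the block, so there are $m$ policies. Table entries correspond bijectively to quadruples $(j,a,l,h)$. By Proposition 5.1, every table is produced by strict preferences of the follower for some $\lambda$. After the follower's first move, the game is absorbed except with probability at most $2\eta$. So the table problem is realized. Since $m\sqrt n=\sqrt{mD_0}$, the regret against a regular follower is at least
$$cH\min\{K,\sqrt{MK},S\sqrt{AHM}\}. \tag{5}$$

**Game IV (one acceptable policy).** The leader owns states $\mathsf b_1,\dots,\mathsf b_{S-6}$. Action $a$ at $\mathsf b_j$ pays the follower $aA^{-(j-1)H-1}$ and stays at $\mathsf b_j$ with probability $1/A$. For a deterministic policy $\pi$, the follower's value at step 3 from a uniformly random $\mathsf b_j$ is
$$u(\pi)=\frac1{S-6}\sum_{j=1}^{S-6}\sum_{h=3}^H\pi_h(\mathsf b_j)\,A^{-(j-1)H-(h-2)}.$$
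The exponents are distinct. Hence $u$ takes $A^{(S-6)(H-2)}\ge A^{SH/2}$ values in $[0,1)$, and any two differ by at least $\kappa=A^{-SH}/S$. Fix one value $u^*$.

The follower owns the other six states, $\mathsf i,\mathsf m,\mathsf v,\mathsf t,s_+,s_-$.

- State $s_+$ pays the leader 1 at every step. State $\mathsf t$ pays the follower 1 and leads to $s_-$.
- At $\mathsf m$, action 0 leads to a uniformly random $\mathsf b_j$. Action 1 leads to $\mathsf t$ with probability $u^*$.
- State $\mathsf v$ pays the follower $\kappa/4$. Its transition law is the average of the two laws at $\mathsf m$.
- The game starts at $\mathsf i$. Action 0 leads to $\mathsf m$ with probability $\eta$. Action 1 leads to $\mathsf v$ with probability $\eta$, and otherwise to $s_+$.

The follower's advantage of action 1 at $\mathsf i$ is
$$\eta\Big(\frac\kappa4+\frac{u(\pi)+u^*}2-\max\{u(\pi),u^*\}\Big)=\eta\Big(\frac\kappa4-\frac{|u(\pi)-u^*|}2\Big).$$
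It is positive if $u(\pi)=u^*$ and negative otherwise. Take the values of $u$ as arms. This realizes the tables of Lemma A.1(1), with $n=1$ and $\Gamma=H-1$. For $M$ policies with distinct values, the regret against a regular follower is at least
$$cH\min\{K,M\}. \tag{6}$$
Using all deterministic policies instead proves the last claim of the theorem.

**Combining the bounds.** For nonnegative numbers, $\min\{a,b+b'\}\le\min\{a,b\}+\min\{a,b'\}$. So (3) and (4) give $\mathfrak R_{\rm all}\ge c\Psi_{\rm all}$.

The bound (5) also holds outside the range $m_0\le M\le D_0$. For $M<m_0$ it follows from (3). For $M>D_0$ it follows from (6), because then $S\sqrt{AHM}\le64M$. So (3), (5) and (6) give $\mathfrak R_{\rm reg}\ge c\Psi_{\rm reg}$. In none of the four families do the reward functions depend on the table. ∎

## B PROOF OF THEOREM 6.1

Phase $\ell$ contains at least $4^\ell$ episodes. Hence at most $1+\lfloor\log_4K\rfloor\le\min\{K,L\}$ phases begin. For the analysis we run exactly this many phases to completion, and count regret only in the first $K$ episodes.

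Lemmas B.1–B.3 concern one phase $\ell$. Together they use at most
$$\ell(M+1)+2SAH+6M\le10MSAHK$$
one-sided concentration inequalities, each of which fails with probability at most $e^{-L}$. Let $\mathcal E$ be the event that all of them hold in all phases. Then $\mathbb P(\mathcal E)\ge1-1/K$.

### B.1 Coverage

Let $w^r$ be the weights after level $r$, with $w^0\equiv1$. Let $N_r$ be the number of episodes of level $r$.

**Lemma B.1.** *Step 1 terminates. On $\mathcal E$, for every $1\le r\le\ell$ and every active $i$,*
$$\mathbb E_i[X_{w^r}]\le2\epsilon_r,\qquad N_r\le\frac{4ML}{\epsilon_r}+\frac{1600\,SAL\ln(36H)}{\epsilon_r^2}.$$

*Proof.* Let $\Phi(w)=\sum_z\ln w_z$. One update increases $\Phi$ by
$$\sum_z\ln\big(1+\theta_r\min\{1,v_z/w_z\}\big)\ge\frac{\theta_r}2X_w(\tau).$$
After $k$ updates, $\Phi\le SA\ln(1+kH)$. So $\sum_j X_j$ grows at most logarithmically, and every run ends.

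Apply Lemma C.1(ii) to a run of policy $i$. If the run has length $j$, the conditional means of $X_1,\dots,X_j$ sum to at most $2j\epsilon_r$. Weights only increase, so each of these means is at least $\mathbb E_i[X_{w^r}]$. This proves the first claim, which is trivially true for $r=0$ as well.

A run of length $j$ did not stop at $j-1$, so $j\epsilon_r\le2L+X_1+\dots+X_j$. Summing over the runs of level $r$ gives
$$\epsilon_rN_r\le2ML+\frac2{\theta_r}\big(\Phi(w^r)-\Phi(w^{r-1})\big). \tag{7}$$

Next apply Lemma C.1(i) to $X_{w^{r-1}}(\tau)$ over the episodes of level $r$. The conditional means are at most $2\epsilon_{r-1}=4\epsilon_r$. The stopping rule gives $L\le\epsilon_rN_r$. So these variables sum to at most $9\epsilon_rN_r$. Since $\mathrm{cost}_w\le HX_w$,
$$\sum_z\Big(\frac{w_z^r}{w_z^{r-1}}-1\Big)\le\theta_r\sum_\tau\mathrm{cost}_{w^{r-1}}(\tau)\le9H\theta_r\epsilon_rN_r.$$
Put $y=\theta_r\epsilon_rN_r/(SA)$. By Jensen's inequality,
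$$\Phi(w^r)-\Phi(w^{r-1})\le SA\ln(1+9Hy)\le SA\big(\ln(36H)+y/4\big).$$
Substituting into (7) yields $y\le4ML\theta_r/(SA)+4\ln(36H)$, which is the second claim. ∎

From now on $w=w^\ell$ and $\epsilon=\epsilon_\ell$.

**Lemma B.2.** *On $\mathcal E$, every pair $z$ with $w_z\ge2$ has a tape of length at least $25Lw_z/\epsilon$.*

*Proof.* Index the episodes of Step 1 by $k$. Let $i_k$ be the policy and $\theta_{(k)}\le\theta_1$ the step size of episode $k$. Both are determined before the episode. For $W\in[H]$, put
$$\phi_z(W)=\sum_k\theta_{(k)}\,\mathbb E_{i_k}[\min\{v_z,W\}].$$
Lemma C.1(i) gives, for all $z$ and $W$,
$$\sum_k\theta_{(k)}\min\{v_z(\tau_k),W\}\le2\phi_z(W)+\theta_1WL.$$
Step 3 repeats episode $k$ exactly $\theta_{(k)}/\theta_\ell$ times. Let $R_z$ be the length of the tape of $z$. Lemma C.1(ii), applied to $\min\{v_z,W\}$ over these repetitions, gives for all $z$ and $W$
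$$\phi_z(W)\le2\theta_\ell R_z+2\theta_\ell WL.$$

Choose $W=\min\{H,\lceil w_z\rceil\}\le2w_z$. The $k$-th increment of $w_z$ is at most $\theta_{(k)}\min\{v_z(\tau_k),W\}$. Therefore
$$w_z-1\le4\theta_\ell R_z+5\theta_1WL\le4\theta_\ell R_z+w_z/80.$$
For $w_z\ge2$ this gives $R_z\ge w_z/(16\theta_\ell)=25Lw_z/\epsilon$. ∎

### B.2 Estimation

Fix an active $i$, and write $t,\rho,\beta,n$ for $t_i,\rho_i,\beta_i,n_\ell$. The stopping rule of Step 2 holds at $t$ and fails at $t-1$. It holds at time $2n$ at the latest, because $\mathrm{err}_{2n}+L\le4n$. Hence
$$\frac L\epsilon\le t\le2n,\qquad t\le\frac{2\sqrt{L(\mathrm{err}_t+L)}}{\epsilon},\qquad \frac{\rho L}{t}\le\epsilon^2. \tag{8}$$
The middle bound gives $t\epsilon\le2(\mathrm{err}_t+L)$. So $\rho\ge\epsilon/2$ and $\beta\le1/2$.

**Lemma B.3.** *On $\mathcal E$, $|\hat V^i-V^i|\le7H\epsilon$.*

*Proof.* Let $p(\nu)$ be the probability that a real episode of $\pi^i$ contradicts $\nu$. Lemma C.1(ii), applied to the mistake indicators, gives
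$$\mathbb E_{\nu\sim\Lambda_i}[p(\nu)]=\frac1t\sum_{j\le t}p(\hat\nu_j)\le2\rho. \tag{9}$$
Condition on a history up to the end of Step 2 for which (9) and $\mathbb E_i[X_w]\le2\epsilon$ hold. This fixes $w,t,\beta$ and $\Lambda_i$.

*Ideal shadows.* For each $z$, draw an infinite i.i.d. sequence of outcomes. Generate the tape episodes of Step 3 by using the $j$-th outcome at the $j$-th visit to $z$. Each tape is then a prefix of its sequence. The stored initial states and the real episodes of Step 4 use independent randomness.

Consider Step 4 for policy $i$, run on the infinite sequences. Whether an outcome is copied or read is decided before that outcome is seen. In both cases it is a fresh draw from the law at the chosen pair. Hence the free shadows are i.i.d., and the pairs (real episode, shadow) are i.i.d. Both kinds of shadow have the same law. The ideal estimator thus has mean
$$\mathbb E\tilde G+\mathbb E[G-\tilde G]=V^i.$$

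*Error.* In a pair with real trajectory $\tau$, we have $G=\tilde G$ unless $\tau$ contradicts $\nu$ or $\mathrm{cost}_w(\tau)>\beta$. By (9) and Markov's inequality,
$$\mathbb P(G\ne\tilde G)\le2\rho+\frac{\mathbb E_i[X_w]}\beta\le10\rho.$$
So $(G-\tilde G)/H$ lies in $[-1,1]$ and has second moment at most $10\rho$. By Bernstein's inequality and (8), the paired average deviates from its mean by at most
$$H\Big(\sqrt{\frac{20\rho L}t}+\frac{4L}{3t}\Big)\le6H\epsilon.$$
By Hoeffding's inequality, the free average deviates by at most $H\sqrt{L/(2n)}\le H\epsilon$.

*The tapes suffice.* Let $Y\le\beta$ be the sum of $1/w_{z_h}$ over the steps a shadow executes. If $\tau$ does not contradict $\nu$, the paired shadow has $Y\le X_w(\tau)$. Therefore, for both kinds of shadow,
$$\mathbb EY\le2\epsilon+2\rho\beta=\tfrac52\epsilon.$$
There are at most $3n$ shadows. By Lemma C.1(i), their values of $Y$ sum to at most $15n\epsilon+L\le16L/\epsilon$. So together they execute each $z$ at most $16Lw_z/\epsilon$ times. They execute only pairs with $w_z\ge1/\beta\ge2$. By Lemma B.2 they never read past the end of a tape. The actual estimator therefore equals the ideal one. ∎

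### B.3 Proof of (2)

Work on $\mathcal E$. By Lemma B.3, an optimal policy is never eliminated, and every survivor of phase $\ell$ has gap at most $28H\epsilon_\ell$. Phase $\ell$ plays only active policies. So each of its episodes has regret at most $56H\epsilon_\ell$. This is trivially true for $\ell=1$.

Let $E_\ell$ be the number of mistakes in phase $\ell$. Steps 1 and 3 take at most $n_\ell+2\sum_{r\le\ell}2^{\ell-r}N_r$ episodes. Steps 2 and 4 take at most $2\sum_it_i$ episodes. By Lemma B.1, (8) and the Cauchy–Schwarz inequality, the phase has length at most
$$\frac{B}{\epsilon_\ell^2}+\frac{C\big(ML\ell+\sqrt{MLE_\ell}\big)}{\epsilon_\ell},\qquad B=C\,SAL\ln(2H).$$
At most $K$ of its episodes count toward the regret. Hence
$$\mathrm{Regret}(K)\le CH\sum_{\ell}\Big(\min\Big\{K\epsilon_\ell,\frac B{\epsilon_\ell}\Big\}+ML\ell+\sqrt{MLE_\ell}\Big).$$
The minima form two geometric series, with total at most $4\sqrt{BK}$. There are at most $L$ phases, so the other terms sum to at most $ML^3+L\sqrt{M\sum_\ell E_\ell}$.

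Now take expectations and apply Jensen's inequality with $\mathbb E\sum_\ell E_\ell\le D$. The complement of $\mathcal E$ contributes at most $H$. This proves (2). ∎

### B.4 Mistake bounds

**Part (a).** Each mistake of the table predictor fills a new entry $(i,h,s)$. So it makes at most $MSH$ mistakes.

Policy $i$ also causes no more mistakes once all its reachable follower pairs $(h,s)$ have been seen. After $j$ calibration plays of $i$, some such pair is unseen with probability at most $SHe^{-dj}$. The expected number of mistakes for $i$ is thus at most
$$\sum_{j\ge0}\min\{1,SHe^{-dj}\}\le1+\frac{\ln(eSH)}d.$$

**Part (b).** Let $\mathcal F$ be the set of tuples $(\nu^1,\dots,\nu^M)$ produced by regular followers, over all games with the given state partition. The true tuple belongs to $\mathcal F$ and is never removed. At a mistake, the observed action was not the plurality's choice, so it had at most half the votes. There are therefore at most $\log_2|\mathcal F|$ mistakes.

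To bound $|\mathcal F|$, fix $\sigma$ and the orders. There are at most $3(A!)^{SH}$ choices. Treat the entries of $\mathcal P,\mathcal R_1,\mathcal R_2$ as $J=S^2A+2SA\le3S^2A$ real variables.

Fix the responses to all $M$ policies at the steps after $h$. For each policy and player, $Q_{p,h}(s,a)$ is then a fixed polynomial of degree at most $H$ in these variables. The responses at step $h$ are determined by the signs of the differences $Q_{p,h}(s,a)-Q_{p,h}(s,a')$. Over all policies there are at most $2MSA^2\le2MAJ$ such differences.

By Lemma C.2 with $N=2MAJ$, the fixed responses have at most $(44HMA)^J$ extensions to step $h$. Backward induction on $h$ gives
$$|\mathcal F|\le3\,(A!)^{SH}(44HMA)^{JH}.$$
Hence $\log_2|\mathcal F|\le CS^2AHL$. ∎

## C AUXILIARY LEMMAS

**Lemma C.1.** *Let $Y_k\in[0,b]$ be adapted to a filtration, and let $y_k$ be the conditional mean of $Y_k$ given the past. Each of the following holds simultaneously for all $t$, with probability at least $1-e^{-L}$:*
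$$\text{(i)}\ \ \sum_{k\le t}Y_k\le2\sum_{k\le t}y_k+bL,\qquad\qquad \text{(ii)}\ \ \sum_{k\le t}y_k\le2\sum_{k\le t}Y_k+2bL.$$

*Proof.* Rescale so that $b=1$. On $[0,1]$ we have $e^Y\le1+2Y$ and $e^{-Y}\le1-Y/2$. Hence $\exp\sum_{k\le t}(Y_k-2y_k)$ and $\exp\sum_{k\le t}(y_k/2-Y_k)$ are nonnegative supermartingales starting at 1. Apply Ville's maximal inequality. ∎

Since the bounds hold for all $t$, they apply to runs of random length.

**Lemma C.2** (Warren [1968], in the form given by Goldberg and Jerrum [1995])**.** *Let $N\ge J$ and $H\ge1$. Then $N$ real polynomials of degree at most $H$ in $J$ variables realize at most $(8eHN/J)^J$ sign vectors in $\{-1,0,1\}^N$.*
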